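\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Online DR-Submodular Maximization with Stochastic\\ Cumulative Constraints: A Short Proof without Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit online maximization of monotone DR-submodular functions under a long-term linear budget with i.i.d.\ cost vectors. The main result of \citet{rsf} asserts that $O(\sqrt T)$ $(1-\frac1e)$-regret and $\tilde O(\sqrt T)$ budget violation are attainable with high probability. We give a short proof of these bounds, and of the accompanying bounds in expectation, from two telescoping sums and one concentration event. The proof needs no Lagrange multiplier, no Frank-Wolfe subroutines and no smoothness. It analyzes a simpler algorithm than the original Online Lagrangian Frank-Wolfe (OLFW) method, with the same oracles. Some change of algorithm is unavoidable: we show that OLFW, as published, has linear regret on a two-dimensional instance.
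\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich}, a learner repeatedly picks a point of a convex set before seeing the objective of the round, and competes with the best single point in hindsight. Often the decisions also consume a resource whose price must be learned. An advertiser, for instance, discovers the average cost of a placement only from the clicks it receives, and has to keep the whole campaign near its budget. Audiences overlap, so her utility has diminishing returns, but it need not be concave.

\citet{rsf}, henceforth RSF, model this situation with adversarial DR-submodular utilities and i.i.d.\ linear costs. Their OLFW algorithm couples $\sqrt T$ online learners through a Lagrange multiplier, and their Theorems 1--4 bound its regret and its violation, with high probability and in expectation. Our contributions are as follows:
\begin{itemize}
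\item In Sections \ref{sec:alg}--\ref{sec:exp}, we prove all four bounds for a single projected ascent sequence. It moves along the boosted gradient of \citet{zhang} and is projected onto an optimistic estimate of the feasible set, as in \citet{bernasconi}. The only outside result we use, apart from the basic properties of Euclidean projection, is McDiarmid's inequality. Section \ref{sec:rel} checks the bounds against those of RSF.
\item In Appendix \ref{app:counter}, we show that the regret bounds of RSF are false for OLFW itself. What can be proved, and what we prove, is that an online algorithm with the same information and oracles attains them. The counterexample plays no part in that proof.
\end{itemize}

\subsection{Notation}
We write $[T]=\{1,\dots,T\}$ and $[u]_+=\max\{u,0\}$. The order $\preceq$ and the maximum $\vee$ act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The projection $z=\Proj_{\mathcal C}(u)$ onto a nonempty closed convex set $\mathcal C$ satisfies $\ip{u-z}{y-z}\le0$, and hence $\|z-y\|\le\|u-y\|$, for every $y\in\mathcal C$.

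\section{Preliminaries}
\subsection{DR-submodular functions}
\begin{definition}
A differentiable function $f$ on a box in $\R^n_+$ is monotone DR-submodular if $0\preceq\nabla f(y)\preceq\nabla f(x)$ whenever $x\preceq y$.
\end{definition}
We need two standard consequences \citep{bian}. If $x\preceq y$ or $y\preceq x$, then $\ip{\nabla f(\xi)-\nabla f(x)}{y-x}\le 0$ for all $\xi$ on the segment between them, so the mean value theorem gives
\begin{equation}\label{eq:concave}
f(y)-f(x)\le\ip{\nabla f(x)}{y-x}.
\end{equation}
For arbitrary $x,y$ in the box, monotonicity, \eqref{eq:concave} and $(x\vee y)-x\preceq y$ give
\begin{equation}\label{eq:join}
f(y)-f(x)\le f(x\vee y)-f(x)\le\ip{\nabla f(x)}{y}.
\end{equation}

\section{Problem statement}
The learner knows the horizon $T\ge2$, the domain $\X$ and the budget $B_T>0$. Put $b=B_T/T$. In round $t$ it plays $x_t\in\X$ and then observes a utility $f_t$ and a cost vector $p_t$. We assume the following.

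\smallskip\noindent
\textbf{A1.} $\X\subset\R^n_+$ is compact and convex, contains $0$, and has diameter $R>0$.

\noindent
\textbf{A2.} Each $f_t$ is monotone DR-submodular on a box containing $\X$, with $f_t(0)=0$ and $\|\nabla f_t\|\le\beta$ on $\X$.

\noindent
\textbf{A3.} The vectors $p_t\in\R^n_+$ are i.i.d.\ with unknown mean $p$, and $\|p_t\|\le\beta$.

\smallskip
These are the assumptions of RSF without smoothness. The box and the gradient bound make explicit what their proof uses, since it also applies \eqref{eq:join} and bounds gradients by the Lipschitz constant. Note that $f_t(x)$ and $\ip px$ lie in $[0,R\beta]$ for $x\in\X$. The utilities may be chosen adaptively.

\subsection{Performance metric}
\begin{definition}
Let $\X^*=\{x\in\X:\ip px\le b\}$. The $(1-\frac1e)$-regret and the cumulative constraint violation are
\[
R_T=\Big(1-\frac1e\Big)\max_{y\in\X^*}\sum_{t=1}^Tf_t(y)-\sum_{t=1}^Tf_t(x_t),
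\qquad
C_T=\sum_{t=1}^T\ip p{x_t}-B_T .
\]
\end{definition}

\subsection{Related work}
Without a budget, \citet{chen} obtained $O(\sqrt T)$ $(1-\frac1e)$-regret by assigning one online learner to each step of a Frank-Wolfe method. \citet{zhang} showed that one learner suffices if it follows the boosted gradient $\int_0^1e^{z-1}\nabla f(zx)\,dz$. This idea descends from the non-oblivious search of \citet{filmus} and \citet{mitra}, and \citet{pedramfar} turned it into a general reduction to linear rewards.

Long-term constraints are usually handled with dual variables, both for convex losses \citep{mahdavi,ynw,yll} and for DR-submodular utilities \citep{sf,srf,nie}. For multi-armed bandits, \citet{bernasconi} instead project onto optimistic estimates of the feasible set and compete with the points common to all the estimates. Table \ref{tab} lists the closest results.

\begin{table}[t]\centering\small
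\begin{tabular}{l|c|c|c|c}
Paper & Objective & Multiplier & Regret & Violation\\\hline
\citet{rsf}$^{(a)}$ & DR-submodular & yes & $O(\sqrt T)$ & $\tilde O((1+1/b)\sqrt T)$\\
\citet{nie} & DR-submodular & yes & $O(\sqrt T)$ & $O(T^{3/4})$\\
\citet{bernasconi} & finitely many arms & no & $\tilde O(\sqrt T)$ & $\tilde O(\sqrt T)$\\
\citet{yll} & convex & yes & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\
This paper & DR-submodular & no & $O(\sqrt T)$ & $O(\sqrt{T\log T})$
\end{tabular}
\caption{Bounds under stochastic long-term constraints. Feedback models differ, and regret means $(1-\frac1e)$-regret in the DR-submodular rows. (a) As stated there; see Proposition \ref{prop}.}
\label{tab}
\end{table}

\section{Boosted Projected Ascent (BPA) algorithm}
We describe the algorithm in Section \ref{sec:alg} and prove the high probability bounds in Section \ref{sec:hp}. The bounds in expectation are deduced from them in Section \ref{sec:exp}.

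\subsection{Algorithm}\label{sec:alg}
Given $\epsilon\in(0,1)$, set
\[
\mu=\frac{R}{\beta\sqrt T},\qquad K=\lceil\sqrt T\rceil,\qquad q=1+\frac1K,\qquad
\gamma_t=\frac{R\beta\big(1+\sqrt{\log(T/\epsilon)}\big)}{\sqrt{t-1}}\quad(t\ge2).
\]
Algorithm \ref{alg} averages gradients along the segment from $0$ to $x_t$, takes one step, and projects onto the actions that still look affordable. Each set $\X_t$ is closed, convex and contains $0$.

\begin{algorithm}[ht]
\caption{Boosted Projected Ascent (BPA)}\label{alg}
\begin{algorithmic}
\STATE $x_1=0$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Play $x_t$, and observe $f_t$ and $p_t$.
\STATE $d_t=\frac1K\sum_{k=1}^Kq^{k-1-K}\,\nabla f_t\big(\frac kKx_t\big)$.
\STATE $\X_{t+1}=\{x\in\X:\ip{\widehat p_{t+1}}{x}\le b+\gamma_{t+1}\}$, where $\widehat p_{t+1}=\frac1t\sum_{s=1}^tp_s$.
\STATE $x_{t+1}=\Proj_{\X_{t+1}}(x_t+\mu d_t)$.
\ENDFOR
\end{algorithmic}
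\end{algorithm}

The weights $q^{k-1-K}$ are at most $1$, so $\|d_t\|\le\beta$. The first lemma is a finite version of the boosting inequality of \citet{zhang}. We take each gradient at the upper end of its step, which lets \eqref{eq:concave} replace smoothness.

\begin{lemma}\label{lem:lin}
For all $t\in[T]$ and $y\in\X$,
\[
\Big(1-\frac1e\Big)f_t(y)-f_t(x_t)\le\ip{d_t}{y-x_t}+\frac{R\beta}{K}.
\]
\end{lemma}
\begin{proof}
Let $a_k=f_t(y)-f_t(\frac kKx_t)$ and $g_k=\nabla f_t(\frac kKx_t)$. By \eqref{eq:concave}, $a_k-a_{k-1}\le-\frac1K\ip{g_k}{x_t}$. By \eqref{eq:join}, $\frac1Ka_k\le\frac1K\ip{g_k}{y}$. Adding the two,
\[
qa_k-a_{k-1}\le\tfrac1K\ip{g_k}{y-x_t}.
\]
Multiply by $q^{k-1-K}$ and sum over $k\in[K]$. The left side telescopes:
\[
(1-q^{-K})f_t(y)-f_t(x_t)=a_K-q^{-K}a_0\le\ip{d_t}{y-x_t}.
\]
Finally, $q^{K+1}\ge e$ gives $q^{-K}\le\frac qe\le\frac1e+\frac1K$, and $0\le f_t(y)\le R\beta$.
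\end{proof}

\subsection{Performance analysis with high probability}\label{sec:hp}
We use the inequality of \citet{mcdiarmid}: if $Z$ is a function of $m$ independent random variables, and changing any one of them changes $Z$ by at most $c$, then $\mathbb P\{Z>\E Z+s\}\le\exp(-2s^2/(mc^2))$ for $s>0$.

\begin{lemma}\label{lem:sets}
With probability at least $1-\epsilon$,
\begin{equation}\label{eq:good}
\X^*\subseteq\X_t\subseteq\{x:\ip px\le b+2\gamma_t\}\qquad\text{for all }t=2,\dots,T+1.
\end{equation}
\end{lemma}
\begin{proof}
Let $m=t-1$ and $Z=\|\widehat p_t-p\|$. By independence, $(\E Z)^2\le\E Z^2=\E\|p_1-p\|^2/m\le\beta^2/m$. Two nonnegative vectors of norm at most $\beta$ are within distance $\sqrt2\beta$, so McDiarmid's inequality applies with $c=\sqrt2\beta/m$. The choice $s=\beta\sqrt{\log(T/\epsilon)/m}$ gives $\mathbb P\{RZ>\gamma_t\}\le\epsilon/T$. By a union bound, with probability at least $1-\epsilon$ we have $|\ip{\widehat p_t-p}{x}|\le\gamma_t$ for all these $t$ and all $x\in\X$. Both inclusions follow.
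\end{proof}

The first inclusion controls the regret and the second controls the violation. In particular, the next two theorems hold simultaneously with probability at least $1-\epsilon$.

\begin{theorem}[High probability regret bound]\label{thm:reg}
On the event \eqref{eq:good}, BPA satisfies
\[
R_T\le2R\beta\sqrt T.
\]
\end{theorem}
\begin{proof}
Let $y\in\X^*$. Since $y\in\X_{t+1}$,
\[
\|x_{t+1}-y\|^2\le\|x_t+\mu d_t-y\|^2\le\|x_t-y\|^2-2\mu\ip{d_t}{y-x_t}+\mu^2\beta^2 .
\]
Summing over $t$, as in \citet{zinkevich},
\[
\sum_{t=1}^T\ip{d_t}{y-x_t}\le\frac{R^2}{2\mu}+\frac{\mu\beta^2T}{2}=R\beta\sqrt T .
\]
Now apply Lemma \ref{lem:lin} and use $T/K\le\sqrt T$.
\end{proof}

\begin{theorem}[High probability constraint violation bound]\label{thm:vio}
On the event \eqref{eq:good}, BPA satisfies
\[
C_T\le\sum_{t=1}^T\big[\ip p{x_t}-b\big]_+\le\Delta:=4R\beta\sqrt T\big(1+\sqrt{\log(T/\epsilon)}\big).
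\]
\end{theorem}
\begin{proof}
We have $x_1=0$, and $x_t\in\X_t$ for $t\ge2$. So the sum is at most $2\sum_{t=2}^T\gamma_t$, and $\sum_{t=2}^T(t-1)^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection{Performance analysis in expectation}\label{sec:exp}
No new analysis is required. Take $\epsilon=1/T$, so that $\Delta=O(\sqrt{T\log T})$. For an integer $0\le\tau\le T$, let BPA$_\tau$ compute the same iterates as BPA but play $0$ in the last $\tau$ rounds. This is a form of the familiar exchange of regret for feasibility \citep{mahdavi}.

\begin{theorem}[Expected regret bound]\label{thm:ereg}
BPA$_\tau$ satisfies $\E[R_T]\le R\beta(2\sqrt T+\tau+1)$.
\end{theorem}
\begin{proof}
On the event \eqref{eq:good}, each idle round adds at most $R\beta$ to the bound of Theorem \ref{thm:reg}. The complement has probability at most $1/T$, and $R_T\le R\beta T$ always.
\end{proof}

\begin{theorem}[Expected constraint violation bound]\label{thm:evio}
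BPA$_\tau$ satisfies $\E[C_T]\le\Delta-b\tau+R\beta$.
\end{theorem}
\begin{proof}
Each idle round contributes $-b$ to $C_T$, so Theorem \ref{thm:vio} gives $C_T+b\tau\le\Delta$ on the event \eqref{eq:good}. The complement has probability at most $1/T$, and $C_T+b\tau\le R\beta T$ always.
\end{proof}

\paragraph{Remark.} With $\tau=0$, the expected regret is $O(\sqrt T)$ and the expected violation is $O(\sqrt{T\log T})$. With $\tau=\min\{T,\lceil\Delta/b\rceil\}$ we get
\begin{equation}\label{eq:exp}
\E[R_T]=O\big((1+1/b)\sqrt{T\log T}\big),\qquad \E[C_T]\le R\beta ,
\end{equation}
where for $\tau=T$ the second bound holds because nothing is spent.

\subsection{Relation with previous results}\label{sec:rel}
\begin{itemize}
\item \emph{High probability bounds.} Theorem 1 of RSF states $R_T\le(\frac{LR^2}2+2R\beta)\sqrt T$ for $L$-smooth utilities. Theorem \ref{thm:reg} removes the term in $L$. Their Theorem 2 bounds $C_T$ by five nonnegative terms, one of which is an unspecified universal constant times $R\beta\sqrt{T\log(2nT/\epsilon)}$. Since $\Delta\le7R\beta\sqrt{T\log(2T/\epsilon)}$, a term of that form alone suffices. The dependence on $n$, $L$ and $T/B_T$ disappears.

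\item \emph{Bounds in expectation.} Theorem 3 of RSF states $\E[R_T]=\tilde O(T^{3/4})$, with $b$ treated as a constant. Their Theorem 4 bounds $\E[C_T]$ by $R\beta$ plus nonnegative terms totalling $O(\sqrt T)$. Both bounds follow from \eqref{eq:exp}. We do not treat the noisy-gradient variant in their appendix.

\item \emph{Oracles.} In each round OLFW uses $K$ gradients and $K$ projections onto $\X$. BPA uses $K$ gradients and one projection onto $\X$ cut by a half-space. Appendix \ref{app:proj} replaces the latter by $O(\log T)$ projections onto $\X$, so no stronger oracle is needed.

\item \emph{Proofs.} RSF unroll a Lagrangian recursion across $K$ learners and tune a penalty to cancel the squared multipliers. They then apply the regret inequality a second time to bound the multipliers, use separate scalar and vector concentration bounds, and analyze a second update rule in expectation. These steps are absent here. \citet{nie} already replace Frank-Wolfe by gradient ascent for this problem, but keep a multiplier and reach violation $O(T^{3/4})$. One could also pass the vectors $d_t$ to a primal-dual method \citep{ynw,yll}, at the price of a drift or potential analysis of its dual process. The projection idea of \citet{bernasconi} reduces that step to the two lines of Theorem \ref{thm:vio}.
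\end{itemize}

It remains to explain why we changed the algorithm. In the proof of Lemma 1 of RSF, the unrolled recursion carries weights $(1-\frac1K)^{K-1-k}$. These are then replaced by $1$, although the terms they multiply can be negative. The following result, proved in Appendix \ref{app:counter}, shows that no other argument can close this gap. We have not seen it noted before.

\begin{proposition}\label{prop}
Fix $\epsilon\in(0,1)$. Run OLFW with the parameters of RSF, with either of its two update rules, and with its learners started at the origin. For every sufficiently large square $T$, there is a deterministic instance in $\R^2$ satisfying A1--A3, with $L$-smooth utilities and $B_T=T$, on which $R_T\ge T/20$. The constants $R$, $\beta$ and $L$ do not depend on $T$.
\end{proposition}
RSF leave the starting points unspecified, and their argument does not depend on them.

\section{Conclusion and future work}
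The regret and violation bounds stated by RSF hold for one boosted ascent sequence projected onto confidence sets. Lemma \ref{lem:lin} is the only place where submodularity is used, and Lemma \ref{lem:sets} is the only place where the i.i.d.\ assumption is used. The argument relies on observing the whole cost vector. It would be interesting to find an equally short treatment when only $f_t(x_t)$ and $\ip{p_t}{x_t}$ are observed.

\appendix
\section*{Appendix}
Neither section below is used in the proofs of Theorems \ref{thm:reg}--\ref{thm:evio}.

\section{Using only projections onto $\X$}\label{app:proj}
Fix $t\in[T]$. Put $u=x_t+\mu d_t$, $a=\widehat p_{t+1}$ and $\gamma=\gamma_{t+1}$, so that $\|u\|\le2R$ and $\gamma\ge R\beta/\sqrt T$. For $\nu\ge0$, let $z_\nu=\Proj_\X(u-\nu a)$ and $h(\nu)=\ip a{z_\nu}$. Projections are $1$-Lipschitz, so $h$ is $\beta^2$-Lipschitz. The projection inequality reads
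\begin{equation}\label{eq:vi}
\ip{u-z_\nu}{y-z_\nu}\le\nu\big(\ip ay-h(\nu)\big)\qquad\text{for all }y\in\X .
\end{equation}
If $h(0)\le b+\gamma$, then $z_0=\Proj_{\X_{t+1}}(u)$ and we are done. Otherwise, take $y=0$ in \eqref{eq:vi} to get $\nu h(\nu)\le\ip{u-z_\nu}{z_\nu}\le\|u\|^2/4\le R^2$. Thus $h(R^2/\gamma)\le\gamma$. Bisect $[0,R^2/\gamma]$, keeping $h>b+\gamma$ at the left end and $h\le b+\gamma$ at the right end. After $\lceil\log_2T\rceil$ steps, the left end $\nu$ satisfies
\[
b+\gamma<h(\nu)\le b+\gamma+\frac{\beta^2R^2}{\gamma T}\le b+2\gamma .
\]
Set $x_{t+1}=z_\nu$. For $y\in\X_{t+1}$ the right side of \eqref{eq:vi} is nonpositive, so $\|x_{t+1}-y\|\le\|u-y\|$, which is all that Theorem \ref{thm:reg} needs. On the event used in the proof of Lemma \ref{lem:sets}, we have $\ip p{x_{t+1}}\le b+3\gamma$. Hence all four theorems hold with $\Delta$ replaced by $\frac32\Delta$.

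\section{Proof of Proposition \ref{prop}}\label{app:counter}
OLFW keeps $K=\sqrt T$ points $v_t^k\in\X$, here with $v_1^k=0$. It forms $x_t^{(k)}=\frac1K\sum_{j<k}v_t^j$ and plays $x_t=x_t^{(K+1)}$. With $\mu=R/(\beta\sqrt T)$ and $\lambda_1=0$, its updates are
\[
\lambda_t=\frac{[\ip{\widehat p_t}{x_t}-b-\eta_t]_+}{\beta^2\mu}\quad(t\ge2),\qquad
v_{t+1}^k=\Proj_\X\Big(v_t^k+\mu\big(\nabla f_t(x_t^{(k)})-\lambda_t\widehat p_t\big)\Big).
\]
Here $\eta_t=0$ under rule (I) and $\eta_t=\sqrt{2G^2\log(2T/\epsilon)/t}$ under rule (II), where the constant $G$ bounds $|\ip{p_t}x-b|$ on $\X$.

\paragraph{The instance.} The idea is that the first few learners spend the budget on a poor coordinate, and the resulting multiplier keeps the other learners away from the good one. Let
\[
N=1000,\qquad M=11N,\qquad \Lambda=2M(N+2),\qquad \beta=\Lambda+N+1 .
\]
Take $\X=[0,M]\times[0,1]$, $p_t=(1,1)$ and $b=1$. Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=\min\{1,[7-5z]_+\}$. Thus $\phi'=1$ on $[0,1.2]$, and $\phi$ equals its maximum $1.3$ on $[1.4,\infty)$. Let
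\[
f_t(u,w)=\phi(u+Nw)+\lambda_tw .
\]
Since $\lambda_t$ is determined by $f_1,\dots,f_{t-1}$, this sequence can be fixed before play. Each $f_t$ vanishes at $0$, is monotone DR-submodular, and is $5(1+N^2)$-smooth. Step 2 verifies the gradient bound.

Write $v_t^k=(u_t^k,w_t^k)$, $x_t=(u_t,w_t)$ and $c_t=u_t+w_t$. With $s_t^k=\phi'\big(\frac1K\sum_{j<k}(u_t^j+Nw_t^j)\big)\in[0,1]$, the updates become
\begin{equation}\label{eq:dyn}
u_{t+1}^k=\min\big\{M,[u_t^k+\mu(s_t^k-\lambda_t)]_+\big\},\qquad
w_{t+1}^k=\min\big\{1,w_t^k+\mu Ns_t^k\big\}.
\end{equation}
Throughout, $T$ is large, and all estimates are uniform in $t\in[T]$.

\paragraph{Step 1: $w_t\le0.1$.} The numbers $s_t^k$ are nonincreasing in $k$. By \eqref{eq:dyn} and induction on $t$, so are the $w_t^k$. If $k-1\ge K/20$, then $s_t^k>0$ forces $Nw_t^k/20<1.4$, that is, $w_t^k<0.028$. Hence $w_t^k\le0.028+\mu N$ at all times for these $k$. There are at most $K/20+1$ other indices, so $w_t\le0.078+\mu N+1/K\le0.1$.

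\paragraph{Step 2: $\lambda_t\le\Lambda$ and $c_t\le1+o(1)$.} The cost $c_t$ starts at $0$ and grows by at most $\mu(N+1)$ per round. So $c_t>1$ implies $t=\Omega(\sqrt T)$, and in that case
\begin{equation}\label{eq:eta}
\eta_t=o(1),\qquad \eta_{t-1}-\eta_t=O\big(T^{-3/4}\sqrt{\log T}\big)\le\mu .
\end{equation}
Suppose inductively that $\lambda_t\le\Lambda$. Then $\mu\lambda_t\le M$, so $[u-\mu\lambda_t]_+\le u(1-\mu\lambda_t/M)$ for $u\in[0,M]$. Averaging \eqref{eq:dyn} over $k$ gives
\[
c_{t+1}\le c_t+\mu\Big(N+1-\frac{\lambda_tu_t}{M}\Big)\le c_t+\mu\Big(N+1-\frac{\lambda_t}{2M}\Big).
\]
The second inequality holds because $\lambda_t>0$ implies $u_t>1-w_t\ge\frac12$. If $\lambda_{t+1}>0$, then $c_{t+1}>1$, so \eqref{eq:eta} applies at $t+1$ and
\[
\lambda_{t+1}=\frac{c_{t+1}-1-\eta_{t+1}}{\beta^2\mu}
\le\lambda_t+\frac1{\beta^2}\Big(N+2-\frac{\lambda_t}{2M}\Big)
=\lambda_t+\frac{\Lambda-\lambda_t}{2M\beta^2}\le\Lambda .
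\]
This completes the induction, and it gives $\|\nabla f_t\|\le1+N+\Lambda=\beta$. Moreover, either $c_t\le1$, or $c_t\le1+\eta_t+\beta^2\mu\Lambda=1+o(1)$ by \eqref{eq:eta}.

\paragraph{Step 3: $\sum_t\lambda_t\ge T-O(\sqrt T)$.} If $k-1\le K/(10N)$, the argument of $\phi'$ in $s_t^k$ is at most $(M+N)/(10N)=1.2$. So these learners always have $s_t^k=1$, and therefore $u_t^k=u_t^1$. There are at least $K/(10N)$ of them, so $u_t^1=M$ would give $c_t\ge M/(10N)=1.1$, contrary to Step 2. Thus $u_t^1<M$ for all $t\in[T]$, and \eqref{eq:dyn} gives $u_{t+1}^1\ge u_t^1+\mu(1-\lambda_t)$ for $t<T$. Summing, $\sum_{t=1}^T\lambda_t\ge T-1-M/\mu$.

\paragraph{Step 4: the regret.} The point $(0,1)\in\X^*$ earns $1.3+\lambda_t$ in round $t$, while $f_t(x_t)\le1.3+0.1\lambda_t$ by Step 1. Therefore
\[
R_T\ge\Big(0.9-\frac1e\Big)\sum_{t=1}^T\lambda_t-\frac{1.3}{e}\,T\ge\Big(0.9-\frac{2.3}e\Big)T-O(\sqrt T).
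\]
Since $0.9-2.3/e>0.053$, we have $R_T\ge T/20$ for large $T$. \qed

\end{document}
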